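# ON THE OPTIMAL BREAKDOWN POINT OF NONPARAMETRIC REGRESSION ESTIMATION FOR CENSORED DEPENDENT DATA AND FUNCTIONAL REGRESSOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many gross errors an estimator of a robust regression function can withstand when the response is right censored, the covariate is functional and the data are strongly mixing. Censoring is independent of the lifetime and the covariate, both time distributions are continuous and unbounded to the right, and the errors affect the responses of randomly chosen records. When the small ball probability tends to zero, the kernel M-estimator with Kaplan–Meier weights has breakdown point zero. We characterize the contamination rates that some consistent estimator can resist, find the least possible upward bias, and construct an estimator attaining both bounds. The optimum is not local. It depends on long-lived subjects anywhere in the covariate space, and it can exceed the breakdown point of every consistent estimator confined to the kernel window.

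2020 Mathematics Subject Classification: 62G35, 62G08, 62N01.

Keywords and phrases: breakdown point, maximum bias, censored data, functional data, Kaplan–Meier weights, Beran estimator, strong mixing.

## 1. Introduction

A bounded score is used in regression so that a minority of wrong responses cannot carry the estimate away. Under censoring, such scores are commonly combined with inverse Kaplan–Meier weights. Lemdani and Ould Saïd [13] and Chaouch et al. [5] did so for finite-dimensional covariates. Chaib and Sellami [4] considered functional regressors and mixing data, and stated convergence rates and asymptotic normality. These results concern clean data. We know of no determination of the contamination that these estimators, or any others, can tolerate in this model.

Related work deals with other models. Reid [15] computed the influence function of the Kaplan–Meier estimator, and Deléamont and Ronchetti [6] studied M-estimators with bounded influence. Beyhum and Van Keilegom [2] allowed a vanishing fraction of outliers in Kaplan–Meier weighted linear regression. The closest work is that of Salibian-Barrera and Yohai [16]. They noted that the redistribution of censored mass to the right (Efron [7]) amplifies outliers. For their linear regression estimators they proved the lower bound "one half minus the censoring rate" on the replacement breakdown point. We seek instead the exact optimum over all consistent nonparametric estimators, under random contamination.

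The model of [4] has a feature that makes this question different from its one-sample version: the target is local, while the censoring law is shared by the whole sample. This has two opposite effects.

First, the mass of censored records from the whole sample can be passed to one record in the window. The estimator of [4] therefore has breakdown point zero. Under a tail condition and for bandwidths typical of infinite dimension, a single outlier destroys it.

Second, distant records carry information on the censoring law that outliers cannot entirely hide. We determine exactly what this information is worth, through a system of two integral equations. For a symmetric score and a constant error rate, it can raise the breakdown odds above those of Beran's estimator [1] by a factor of at most two, and two is sharp. If some region of positive probability is free of errors, it raises the tolerable local error rate to $1/2$, however heavy the censoring.

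Section 2 defines the estimators. Section 3 contains the assumptions and results, and the proofs are in Section 4.

## 2. The Proposed Estimator

Let $(\mathcal E,d)$ be a separable semi-metric space and fix $x\in\mathcal E$. We observe records $(X_i,Y_i,\delta_i)$, $1\le i\le n$, each distributed as $(X,\min(T,C),I(T\le C))$. Let $\mu$ be the law of $X$, $G$ the distribution function of $C$, and $F_u$ that of $T$ given $X=u$. A bar denotes the complement to one, as in $\bar G=1-G$.

The score is $\rho(y,t)=\psi(y-t)$, where $\psi$ is nondecreasing with $\psi(-\infty)=q-1$ and $\psi(\infty)=q$ for some $q\in(0,1)$. Odd scores have $q=1/2$, and $\psi(s)=q-I(s<0)$ gives the $q$-quantile. For a bounded measurable function $F$, put

$$J(F,t)=\int F(t+s)\,d\psi(s),\qquad \theta(F)=\inf\{t:J(F,t)\ge q\},$$

with $\inf\emptyset=\infty$. For continuous $F_x$ we have $E[\psi(T-t)\mid X=x]=q-J(F_x,t)$, so the robust regression function is $\theta_x=\theta(F_x)$.

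Let $K_i=K(d(x,X_i)/h)$ and $W_i=K_i/\sum_jK_j$. We call the open ball $B(x,h)$ the *window*. The estimator $\hat\theta_n$ of [4] is a point where

$$t\mapsto\sum_{i=1}^n\frac{\delta_iK_i}{\bar G_n(Y_i-)}\,\psi(Y_i-t)\tag{1}$$

changes sign. Here

$$\bar G_n(y)=\prod_{Y_{(i)}\le y}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)$$

is the Kaplan–Meier estimator. The left limit in (1) avoids a division by zero at the largest observation.

Put $\hat H(t)=\sum_iW_iI(Y_i\le t)$ and $\hat H^1(t)=\sum_iW_i\delta_iI(Y_i\le t)$. *Beran's estimator* of $\theta_x$ is $\theta(\hat F^B)$, where

$$1-\hat F^B(t)=\prod_{s\le t}\Big(1-\frac{\Delta\hat H^1(s)}{1-\hat H(s-)}\Big).\tag{2}$$

Our estimator restricts a pilot estimator to an interval computed from the data. The upper end of the interval is obtained by running a product-limit recursion in many strata at once, keeping at each step the largest censoring increment found in any of them.

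Let $A_1,A_2,\dots$ enumerate a countable algebra that generates the Borel sets of $\mathcal E$. Given $k\ge1$ and $t\in\mathbb R$, put $t_0=-\infty$, $t_l=t-(k-l)/\sqrt k$ and $I_l=(t_{l-1},t_l]$ for $1\le l\le k$. For $j,l\le k$ and $a\in\{0,1\}$, define the *inputs*

$$p^a_{jl}=\frac{\big(\#\{i:X_i\in A_j,\ Y_i\in I_l,\ \delta_i=a\}-n^{3/4}\big)_+}{\#\{i:X_i\in A_j\}+n^{3/4}},\qquad p_l=\sum_iW_i\delta_iI(Y_i\in I_l).$$

Starting from $f_{j0}=g_0=0$, with $0/0=0$ and $c/0=\infty$ for $c>0$, compute

$$f_{jl}=1\wedge\Big(f_{j,l-1}+\frac{p^1_{jl}}{1-g_{l-1}}\Big),\qquad g_l=1\wedge\Big(g_{l-1}+\max_{j\le k}\frac{p^0_{jl}}{1-f_{j,l-1}}\Big),\tag{3}$$

and then

$$\hat F_k(t)=\hat H(t)\wedge\sum_{l=1}^k\frac{p_l}{1-g_{l-1}}.\tag{4}$$

Fix $\lambda\ge0$ and a consistent pilot estimator $\check\theta_n$, for example Beran's. The proposed estimator $\tilde\theta_n$ is the point nearest to $\check\theta_n$ in the interval

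$$[\theta_n^-,\theta_n^+]=\Big[\theta(\hat H)-\lambda,\ \min_{1\le k\le\log n}\{\theta(\hat F_k)+\lambda k\}\Big].\tag{5}$$

This interval is nonempty because $\hat F_k\le\hat H$. The estimator is translation equivariant if the pilot is, and it uses no knowledge of the contamination.

## 3. Assumptions and Main Results

Put $\phi_x(r)=\mu(B(x,r))$. The letters $c,c'$ denote positive constants. The following assumptions hold throughout.

**A1.** The sequence $(X_i,Y_i,\delta_i)$ is strictly stationary and $\alpha$-mixing, with $\alpha(k)=O(k^{-2})$. For all $r>0$ and $i\ne j$, we have $\phi_x(r)>0$ and $P(X_i,X_j\in B(x,r))\le c\,\phi_x(r)^2$.

**A2.** $C$ is independent of $(X,T)$. The distribution functions $G$ and $F_u$ are continuous and smaller than one on $\mathbb R$, and $F_u\to F_x$ weakly as $u\to x$.

**A3.** At least one of $\psi$ and $F_x$ is strictly increasing.

**A4.** $c\le K\le c'$ on $[0,1)$, and $K=0$ elsewhere.

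**A5.** $h\to0$ and $n\phi_x(h)\to\infty$.

We fix the law of the covariate process. An estimator is *consistent* if it converges in probability to $\theta_x$ in every model that satisfies A1–A3 and has this covariate process. Our impossibility results thus apply even when the law of the covariates is known.

A *profile* is a measurable function $\varepsilon:\mathcal E\to[0,1)$ that is continuous at $x$. Let $U_i$ be i.i.d. uniform variables on $(0,1)$, independent of the data, and *mark* record $i$ if $U_i\le\varepsilon(X_i)$. An *attack* is a sequence of possibly randomized rules that see the sample and the $U_i$, and replace the responses $(Y_i,\delta_i)$ of the marked records by arbitrary values. For an estimator $\vartheta_n$, put

$$B^+(\vartheta)=\inf\{b:P(\vartheta_n>b)\to0\text{ under every attack}\},$$

$$B^-(\vartheta)=\sup\{b:P(\vartheta_n<b)\to0\text{ under every attack}\}.$$

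Thus $B^+(\vartheta)-\theta_x$ is the maximum upward bias. The estimator *resists* the profile if $B^+(\vartheta)<\infty$ and $B^-(\vartheta)>-\infty$. Its *breakdown point* is the supremum of the constant profiles that it resists, or zero if there are none.

We first examine the estimator of [4].

**Proposition 3.1.** (i) *If $\phi_x(h)\to0$, then $\hat\theta_n$ has breakdown point zero.*

(ii) *Suppose that $n\phi_x(h)=n^{o(1)}$, and that $P(T>t)\ge c\,\bar G(t)^\beta$ for some $\beta>0$ and all $t$. Then, with probability tending to one, $\hat\theta_n$ can be made arbitrarily large by changing the response of a single record.*

**Remark 3.1.** Suppose that $\phi_x(r)=o(r^M)$ for every $M$, as is typical in infinite dimension. Suppose also that a bias of order $h^b$, $b>0$, does not dominate, in the sense that $n\phi_x(h)h^{2b}=O(\log n)$. Then $h\ge n^{-1/M}$ eventually for every $M$, and hence $n\phi_x(h)=n^{o(1)}$. Assumption A5(i) of [4] excludes such bandwidths, but part (i) applies whether or not that assumption holds.

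We now describe the best that any estimator can do. Let $\mathcal L$ be the set of continuous nondecreasing functions $L$ with $0\le L\le G$. For $L\in\mathcal L$, define

$$F^L_u(t)=\bar\varepsilon(u)\int_{-\infty}^t\frac{\bar G}{\bar L}\,dF_u,\qquad \Phi L(t)=\int_{-\infty}^t\operatorname*{ess\,sup}_{u}\frac{\bar\varepsilon(u)\bar F_u(s)}{\bar F^L_u(s)}\,dG(s),\tag{6}$$

where the essential supremum refers to $\mu$. By Lemma 4.3, the iterates $L_0=0$, $L_{m+1}=\Phi L_m$ increase to the least fixed point $G^\varepsilon$ of $\Phi$. Write $F^\varepsilon_u$ for $F^{G^\varepsilon}_u$. Without covariates and errors, the fixed point equations are the inverse weighting identities behind the Kaplan–Meier estimator (Satten and Datta [17]).

**Theorem 3.1.** *Let $\varepsilon$ be any profile.*

(i) *Every consistent estimator satisfies $B^+\ge\theta(F^\varepsilon_x)$, and it can resist $\varepsilon$ only if*

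$$\varepsilon(x)<q<F^\varepsilon_x(\infty).\tag{7}$$

(ii) *For every $\lambda\ge0$, the estimator $\tilde\theta_n$ is consistent and resists $\varepsilon$ whenever* (7) *holds. If $\lambda=0$, then also $B^+(\tilde\theta)=\theta(F^\varepsilon_x)$.*

A single estimator is therefore optimal for all models and all profiles. With $\lambda>0$, the protection costs nothing near the model.

**Theorem 3.2.** *Let $\lambda>0$. For each model there is $\varepsilon_0>0$ such that, under every attack with $\sup\varepsilon\le\varepsilon_0$, the interval* (5) *contains $[\theta_x-\lambda/2,\theta_x+\lambda/2]$ with probability tending to one. In particular, on clean data $P(\tilde\theta_n=\check\theta_n)\to1$, so $\tilde\theta_n$ inherits any limit law of the pilot.*

The last result evaluates the optimum. We call an estimator *local* if it uses the responses of the records in the window only. For a number $\varepsilon\in[0,1)$, we write $\kappa=\varepsilon/(1-\varepsilon)$ for its odds.

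**Theorem 3.3.** *Let $q=1/2$, and let $\varepsilon^*$ be the largest breakdown point of a consistent estimator. Define $\varepsilon_B$ and $\varepsilon_\infty$ through their odds by*

$$\int\frac{\bar G\,dF_x}{\kappa_B+\bar F_x\bar G}=\log2,\qquad\int\frac{\bar G\,dF_x}{\kappa_\infty+\bar G}=\frac12.$$

(i) *A consistent local estimator can resist a profile only if $\varepsilon(x)<\varepsilon_B$. Beran's estimator is consistent and resists all such profiles.*

(ii) *We have $\varepsilon_B\le\varepsilon^*\le\varepsilon_\infty<1/2$ and $\kappa_B<\kappa_\infty\le2\kappa_B$.*

(iii) *Let $F_*<1$ be a continuous, possibly defective, distribution function such that $\bar F_u/\bar F_*$ is nonincreasing for $\mu$-almost all $u$. Suppose that $E[F_X\mid X\in D_m]\to F_*$ pointwise for some sets $D_m$ of positive probability. Then, for a constant profile,*

$$\bar G^\varepsilon(t)=\exp\Big(-\int_{-\infty}^t\frac{\bar F_*\,dG}{\kappa+\bar F_*\bar G}\Big).\tag{8}$$

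*In particular, $\varepsilon^*=\varepsilon_B$ if $F_*=F_x$, and $\varepsilon^*=\varepsilon_\infty$ if $F_*=0$.*

(iv) *If the profile vanishes on a set of positive probability, then $F_x^\varepsilon=\bar\varepsilon(x)F_x$, whatever $G$ is. In this case $\tilde\theta_n$ resists if and only if $\varepsilon(x)<1/2$.*

**Remark 3.2.** In (iii), $F_*$ is the lifetime law with the smallest hazard in the population. The case $F_*=0$ occurs when $T=m(X)+e$, with $e$ independent of $X$ and $m(X)$ unbounded above. In every such model, $\tilde\theta_n$ has a strictly higher breakdown point than all consistent local estimators.

**Remark 3.3.** Let $G$ be strictly increasing and $\bar F_u=\bar G^{\gamma(u)}$, with $\gamma>0$ continuous at $x$ and $\operatorname{ess\,inf}\gamma=0$. Put $\beta=1/\gamma(x)$, so that the censoring rate at $x$ is $\beta/(1+\beta)$. Then $\varepsilon_B=2^{-1-\beta}$ and $\varepsilon^*=\varepsilon_\infty$, where

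$$\int_0^1\frac{\kappa_\infty}{\kappa_\infty+s^\beta}\,ds=\frac12.$$

When $\phi_x(h)\to0$, the critical error rates at $x$ are as follows.

| Censoring rate at $x$ | Estimator of [4] | Best local estimator | Best estimator | Best estimator, given an error-free region |
|---|---|---|---|---|
| 1/2 | 0 | 0.250 | 0.285 | 0.5 |
| 2/3 | 0 | 0.125 | 0.155 | 0.5 |

Extending the last integral to $(0,\infty)$ gives $1/2\le\kappa_\infty^{1/\beta}(\pi/\beta)/\sin(\pi/\beta)$. Hence $\kappa_\infty\ge2^{-\beta}(1-o(1))$ as $\beta\to\infty$, and the factor two in (ii) is sharp.

## Conclusion

In this model a bounded score does not make the Kaplan–Meier weighted estimator robust. Condition (7) describes exactly what can be tolerated, and attaining it may require records far from the point of interest. The results are asymptotic, and they concern errors that fall on random records and leave the covariates intact. We claim no optimality for the size of the downward bias. The optimum against an adversary who also chooses which records to corrupt remains open.

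## 4. Auxiliary Results and Proofs

We abbreviate "with probability tending to one" to w.h.p. A coordinatewise function of the records and of an independent i.i.d. sequence is stationary, with mixing coefficients at most $\alpha(k)$ (Bradley [3], Theorem 5.2). Two such functions, bounded by one and at lag $k$, have covariance at most $4\alpha(k)$ in absolute value. The first lemma concerns the records before any attack.

**Lemma 4.1.** (a) *For each Borel set $A$, with probability at least $1-cn^{-1/4}$, the count $\#\{i:X_i\in A\}$ and all counts $\#\{i:X_i\in A,Y_i\in I,\delta_i=a\}$, with $I$ an interval, are within $n^{3/4}$ of their expectations. The constant $c$ does not depend on $A$. The same holds if only unmarked records are counted.*

(b) *Let $\xi_i=\xi(X_i,Y_i,\delta_i,U_i)$ be bounded, and let $m(u)=E[\xi_1\mid X_1=u]$ be continuous at $x$. Then $\sum_iW_i\xi_i\to m(x)$ in probability.*

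**Proof.** (a) Each count has variance $O(n)$. Choose $O(n^{1/4})$ points, including $\pm\infty$, between which the continuous function $P(X\in A,Y\le\cdot\,,\delta=a)$ increases by at most $n^{-1/4}/4$. By Chebyshev's inequality, all deviations at these points are at most $n^{3/4}/4$, except with probability $O(n^{-1/4})$. Monotonicity gives the bound $n^{3/4}/2$ for all half-lines, and so $n^{3/4}$ for all intervals. The other counts are treated in the same way.

(b) Write $\phi=\phi_x(h)$. We have $EK_1\ge c\phi$ and $E[K_1(\xi_1-m(x))]=o(\phi)$. Both $K_i$ and $K_i(\xi_i-m(x))$ have variance $O(\phi)$ and covariance $O(\min(\phi^2,k^{-2}))$ at lag $k$. Their sums therefore have variance $O(n\phi)$, and A5 concludes the proof. □

A superscript $\circ$ means that the marked records are omitted from all sums and counts involving responses, while the $W_i$ and the denominators of the $p^a_{jl}$ are unchanged. Put $H_x=1-\bar F_x\bar G\ge F_x$. By Lemma 4.1(b) and monotonicity,

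$$\hat H^\circ\to\bar\varepsilon(x)H_x,\qquad\hat H^{1\circ}\to\bar\varepsilon(x)\int_{-\infty}^{\cdot}\bar G\,dF_x\tag{9}$$

uniformly, in probability. Moreover, under every attack,

$$\hat H^\circ\le\hat H\le\hat H^\circ+\varepsilon(x)+o_P(1).\tag{10}$$

**Lemma 4.2.** *Let $F$ be a continuous, possibly defective, distribution function with $dF_x\ll dF$. Then $J(F,\cdot)$ increases continuously and strictly from $0$ to $F(\infty)$. In particular, $\theta(F)<\infty$ if and only if $F(\infty)>q$.*

*Let $V_n$ be $[0,1]$-valued random functions that converge to $F$ pointwise in probability. Then $\theta(V_n)\le b$ w.h.p. for each $b>\theta(F)$. If the $V_n$ are nondecreasing, then also $\theta(V_n)\ge b$ w.h.p. for each $b<\theta(F)$.*

**Proof.** The first part follows from A3 and dominated convergence, since $d\psi$ is a probability measure. For the second, Fubini's theorem gives $E|J(V_n,b)-J(F,b)|\to0$. Now $J(V_n,b)\ge q$ implies $\theta(V_n)\le b$. For nondecreasing $V_n$, $J(V_n,b)<q$ implies $\theta(V_n)\ge b$. □

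We shall also use that $V\le V'$ implies $\theta(V)\ge\theta(V')$. For $\mu(A)>0$ and $L\in\mathcal L$, put

$$S_A(t)=E[\bar\varepsilon(X)\bar F_X(t)\mid X\in A],\qquad R^L_A(t)=E[\bar F^L_X(t)\mid X\in A]=1+\int_{-\infty}^t\frac{\bar G}{\bar L}\,dS_A.$$

Strata of probability zero are almost surely empty and have zero inputs, so we ignore them.

**Lemma 4.3.** *The essential supremum in* (6) *equals $w^L(s)=\sup_jS_{A_j}(s)/R^L_{A_j}(s)$. The iterates $L_m$ increase to a fixed point $G^\varepsilon\in\mathcal L$, and $G^\varepsilon\le L$ for every $L\in\mathcal L$ with $\Phi L\le L$. Increasing the profile decreases $G^\varepsilon$. For a constant profile, $G^\varepsilon\le\bar\varepsilon G$.*

**Proof.** Each ratio $S_A/R_A^L$ is at most the essential supremum. Conversely, the function $u\mapsto\bar\varepsilon(u)\bar F_u(s)-w^L(s)\bar F^L_u(s)$ has a nonpositive integral over each $A_j$. By the monotone class theorem, the same is true over each Borel set, so the function is nonpositive almost everywhere.

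Since $L\le G$, we have $F^L_u\le F_u$, and so $w^L\le\operatorname{ess\,sup}\bar\varepsilon\le1$. Thus $\Phi$ maps $\mathcal L$ into itself. It is nondecreasing in $L$ and in $\bar\varepsilon$. The $L_m$ therefore increase, and their limit is continuous because $dL_m\le dG$. Increasing limits commute with the supremum over $j$, so the limit is a fixed point by monotone convergence. The remaining assertions follow by induction on $m$. □

The next lemma solves the system for a single stratum.

**Lemma 4.4.** *Let $S$ be continuous, positive and nonincreasing, with $S(-\infty)=1-e\le1$. Define $L_S\in\mathcal L$ by*

$$\bar L_S(t)=\exp\Big(-\int_{-\infty}^t\frac{S\,dG}{e+S\bar G}\Big).$$

*For $L\in\mathcal L$, put $R(t)=1+\int_{-\infty}^t(\bar G/\bar L)\,dS$. If $R\,dL\ge S\,dG$, then $L\ge L_S$. If $R\,dL\le S\,dG$, then $L\le L_S$. If $L=L_S$, then $R\bar L=e+S\bar G$ and $R\,dL=S\,dG$.*

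**Proof.** Note that $R\ge e+S>0$. The function $R\bar L-e-S\bar G$ vanishes at $-\infty$ and has differential $S\,dG-R\,dL$. In the first case it is therefore nonpositive, and

$$\frac{dL}{\bar L}=\frac{R\,dL}{R\bar L}\ge\frac{S\,dG}{e+S\bar G}.$$

In the second case all the inequalities are reversed. Finally, $(e+S\bar G)/\bar L_S$ equals one at $-\infty$ and has differential $(\bar G/\bar L_S)\,dS$. It thus equals $R$ when $L=L_S$, which gives both identities. □

By Lemma 4.1, the inputs $p^{1\circ}_{jl}$, $p^{0\circ}_{jl}$ and $p^\circ_l$ converge in probability to the *population inputs*

$$-\int_{I_l}\bar G\,dS_{A_j},\qquad\int_{I_l}S_{A_j}\,dG,\qquad\bar\varepsilon(x)\int_{I_l}\bar G\,dF_x.\tag{11}$$

We call their values for $\varepsilon\equiv0$ the *clean inputs*.

**Lemma 4.5.** (a) *The quantities $f_{jl}$, $g_l$ and the sum in* (4) *are nondecreasing functions of the inputs. If every $p^a_{jl}$ is at most the corresponding clean input, then*

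$$g_l\le G(t_l)<1,\qquad f_{jl}\le E[F_X(t_l)\mid X\in A_j]<1.$$

(b) *Let $F^{(k)}(t)$ be the sum in* (4) *computed from the inputs* (11). *Then $F^{(k)}\le\bar\varepsilon(x)F_x$, and $\liminf_kF^{(k)}(t)\ge F_x^\varepsilon(t)$ for each $t$.*

**Proof.** (a) Monotonicity follows from (3) by induction on $l$. The bounds also follow by induction. Indeed, with $F=E[F_X\mid X\in A_j]$,

$$\frac{\int_{I_l}\bar G\,dF}{\bar G(t_{l-1})}\le F(t_l)-F(t_{l-1}),\qquad\frac{\int_{I_l}\bar F\,dG}{\bar F(t_{l-1})}\le G(t_l)-G(t_{l-1}).$$

(b) The upper bound follows from (a). Fix $t$. For $s\in I_l$, put $s^-=t_{l-1}$, $s^+=t_l$, $g^k(s)=g_{l-1}$ and $f_j^k(s)=f_{j,l-1}$. For each $s\le t$, we have $s^\pm\to s$ as $k\to\infty$. By (a), the truncations in (3) are inactive. Since $S_{A_j}$ is nonincreasing,

$$f^k_j(s)=-\int_{-\infty}^{s^-}\frac{\bar G}{1-g^k}\,dS_{A_j},\qquad g^k(s)\ge\int_{-\infty}^{s^-}\max_{j\le k}\frac{S_{A_j}(v^+)}{1-f^k_j(v)}\,dG(v).$$

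Suppose that $\liminf_kg^k\ge L_m$ on $(-\infty,t]$, which is true for $m=0$. Fatou's lemma in the first formula gives $\liminf_kf_j^k\ge1-R^{L_m}_{A_j}$ for each $j$. Fatou's lemma in the second formula, together with Lemma 4.3, then gives $\liminf_kg^k\ge L_{m+1}$. Hence $\liminf_kg^k\ge G^\varepsilon$. It remains to apply Fatou's lemma to

$$F^{(k)}(t)=\bar\varepsilon(x)\int_{-\infty}^t\frac{\bar G}{1-g^k}\,dF_x.\qquad\square$$

**Proof of Proposition 3.1.** In both parts, one record $i_0$ of the window receives the response $(z,1)$, with $z$ larger than all other times. For large $z$, its share $\sigma$ of the total weight in (1) does not depend on $z$. At any point $b$, the normalized sum (1) is at least

$$\sigma\psi(z-b)-(1-\sigma)(1-q),$$

which tends to $\sigma-(1-q)$ as $z\to\infty$. It therefore suffices to show that $\sigma\to1$ in probability. Put $v_n=n\phi_x(h)$, and note that the window contains $O_P(v_n)$ records.

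(i) Take a constant profile $\varepsilon>0$. W.h.p. the window contains a marked record $i_0$, and there are $m\ge\varepsilon n/2$ other marked records. Make these censored at distinct times in $(z-1,z)$, where $z-1$ exceeds all the original times. They multiply $\bar G_n$ by

$$\prod_{r=2}^{m+1}\Big(1-\frac1r\Big)=\frac1{m+1}.$$

The weight of $i_0$ is thus at least $c(m+1)$ times any other weight. Since $v_n=o(n)$, we get $\sigma\to1$.

(ii) Choose $s_n<y_n$ with $\bar G(s_n)=v_n^{-2}$ and $\bar G(y_n)=v_n^{-4}$, and take $z>y_n$. By A2, the expected number of original records in the window with $Y_i>s_n$ is at most $v_n^{-1}$. W.h.p., then, the weight of $i_0$ is at least $c\,\bar G_n(s_n)/\bar G_n(y_n)$ times any other weight.

Let $H(t)=P(Y\le t)$ and $H^0(t)=P(Y\le t,\delta=0)$, and let $H_n,H^0_n$ be their empirical versions after the change. By Lemma 4.1(a), w.h.p. the empirical masses of all intervals are within $\Delta=3n^{-1/4}$ of the true ones. Put $\eta=\bar H(y_n)$, so that $\eta\ge c\,v_n^{-4(1+\beta)}=n^{-o(1)}$. On $(s_n,y_n]$, the function $1/(\bar H+\Delta)$ is monotone and at most $1/\eta$. Hence

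$$\log\frac{\bar G_n(s_n)}{\bar G_n(y_n)}\ge\int_{(s_n,y_n]}\frac{dH_n^0}{\bar H+\Delta}\ge\int_{s_n}^{y_n}\frac{dH^0}{\bar H}-\frac\Delta\eta-\frac\Delta{\eta^2}=2\log v_n-o(1),$$

because $dH^0/\bar H=dG/\bar G$. The weight ratio is therefore at least $c\,v_n^2$, and $\sigma\to1$. □

**Proof of Theorem 3.1.** (i) We make the contaminated sample a clean sample from another model. This is a classical device for bias bounds (see Huber [11] and He and Simpson [10]). Without covariates, essentially any law of $(Y,\delta)$ comes from an independent censoring model (Tsiatis [18]). The difficulty here is that the new censoring law must be the same for all $u$.

Fix $z$ and put $c_z=\bar G(z)/\bar G^\varepsilon(z)\le1$. Define $G'\in\mathcal L$ by $G'=G^\varepsilon$ on $(-\infty,z]$ and $\bar G'=\bar G/c_z$ on $(z,\infty)$. Let $N_z$ be the distribution function of $z$ plus a standard exponential variable, and put

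$$F'_u=F_u^{G'}+\big(1-F_u^{G'}(\infty)\big)N_z.$$

Both $G'$ and $F'_u$ are proper continuous distribution functions, smaller than one on $\mathbb R$. Since $\bar G/\bar G'$ is positive, bounded and continuous, and $\varepsilon$ is continuous at $x$, they satisfy A2 and A3.

We claim that, for $\mu$-almost all $u$,

$$\bar G'\,dF'_u\ge\bar\varepsilon(u)\bar G\,dF_u,\qquad\bar F'_u\,dG'\ge\bar\varepsilon(u)\bar F_u\,dG.\tag{12}$$

The first inequality follows from (6). On $(-\infty,z]$ we have $F'_u=F^\varepsilon_u$, so the second follows there from $\Phi G^\varepsilon=G^\varepsilon$ and Fubini's theorem. On $(z,\infty)$ it follows from $\bar F'_u\ge\bar\varepsilon(u)c_z\bar F_u$ and $dG'=dG/c_z$.

Let $P_u$ and $P'_u$ be the laws of $(Y,\delta)$ given $X=u$ in the two models. By (12), there is a Markov kernel $M$ with

$$P'_u=\bar\varepsilon(u)P_u+\varepsilon(u)M_u$$

for almost all $u$. Replace each marked response by an independent draw from $M_{X_i}$. The resulting sequence satisfies A1–A3, with the same covariates and with parameters $(F'_u,G')$. Under this attack, any consistent estimator converges to $\theta(F'_x)$.

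As $z\to\infty$, $F'_x\to F^\varepsilon_x$ pointwise. Lemma 4.2 gives $B^+\ge\theta(F_x^\varepsilon)$, and this bound is infinite unless $F^\varepsilon_x(\infty)>q$.

Now suppose that $\varepsilon(x)\ge q$. The pair $G'=G$, $F'_u=\bar\varepsilon(u)F_u+\varepsilon(u)N_z$ also satisfies A2, A3 and (12). For every $b$, as $z\to-\infty$,

$$J(F'_x,b)\to\bar\varepsilon(x)J(F_x,b)+\varepsilon(x)>q.$$

Hence $\theta(F_x')\to-\infty$, and $B^-=-\infty$.

(ii) *Consistency.* Consider clean data. By Lemma 4.1(a), with probability $1-O(n^{-1/4}\log n)$, all the $p^a_{jl}$ are at most the clean inputs, simultaneously for all $t$ and all $k\le\log n$. On this event, Lemma 4.5(a) gives

$$\hat F_k(t)\le1\wedge\sum_i\frac{W_i\delta_iI(Y_i\le t)}{\bar G(Y_i)}.$$

The right side is nondecreasing in $t$, and it tends to $F_x(t)$ by Lemma 4.1(b). Therefore $\theta_n^+\ge\theta_x-o_P(1)$. Since $\hat H\to H_x\ge F_x$, we also have $\theta^-_n\le\theta_x+o_P(1)$. The pilot is consistent, and hence so is $\tilde\theta_n$.

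*Upper bound.* Let $b>\theta(F^\varepsilon_x)$. By Lemmas 4.2 and 4.5(b) and Fatou's lemma, there is $k$ with $J(F^{(k)},b)>q$. An attack cannot bring any input below its value on the unmarked records. Thus $\hat F_k\ge\hat F_k^\circ$, by Lemma 4.5(a) and (10).

The denominators in (3) and (4) are positive at the inputs (11), so the recursion is continuous there. Also $F^{(k)}\le\bar\varepsilon(x)H_x$. It follows that $\hat F^\circ_k\to F^{(k)}$ pointwise in probability, and so $J(\hat F_k,b)>q$ w.h.p. Consequently $\tilde\theta_n\le b+\lambda k$ w.h.p., where $k$ does not depend on the attack. This shows that $B^+(\tilde\theta)<\infty$ when $F_x^\varepsilon(\infty)>q$. Together with (i), it gives $B^+(\tilde\theta)=\theta(F_x^\varepsilon)$ when $\lambda=0$.

*Lower bound.* If $\varepsilon(x)<q$, choose $b_0$ with $J(H_x,b_0)<q-\varepsilon(x)$. By (9) and (10), under every attack,

$$\theta(\hat H)\ge b_0\quad\text{w.h.p.}\tag{13}$$

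Hence $B^-(\tilde\theta)\ge b_0-\lambda$. □

The lower end of (5) rests on Peterson's bound $F_x\le H_x$ [14]. The aim of the next proof, maximal breakdown with no loss on clean data, is that of Gervini and Yohai [8] in uncensored linear regression.

**Proof of Theorem 3.2.** Take $\varepsilon_0\le q/2$ so small that $(1-\varepsilon_0)J(F_x,\theta_x+\lambda/2)>q$. By (9) and (10), w.h.p. $\theta(\hat H)\le\theta_x+\lambda/2$, that is, $\theta^-_n\le\theta_x-\lambda/2$.

Choose $b_0$ with $J(H_x,b_0)<q/2$, and then $k_0$ with $b_0+\lambda k_0\ge\theta_x+\lambda/2$. By (13) and $\hat F_k\le\hat H$, w.h.p. all the terms with $k>k_0$ in (5) are at least $\theta_x+\lambda/2$.

For the other terms, choose $\eta>0$ and $M$ such that the nondecreasing function $V=F_x+\eta+I_{(M,\infty)}$ satisfies $J(V,\theta_x-\lambda/2)<q$. Let $k\le k_0$ and $t\le M$. By Lemma 4.5, at the clean inputs the sum in (4) is at most $F_x(t)$, and all denominators exceed a positive constant that does not depend on $t$. The recursion has at most $k_0$ steps. It is therefore Lipschitz in a neighbourhood of the clean inputs, uniformly in $t\le M$.

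By Lemma 4.1 and (9), the attacked inputs differ from the clean inputs by at most $\varepsilon_0+o_P(1)$, uniformly in $t$. After decreasing $\varepsilon_0$, we thus have $\hat F_k\le V$ on $\mathbb R$ for all $k\le k_0$, w.h.p. Then $\theta(\hat F_k)+\lambda k\ge\theta_x+\lambda/2$ for these $k$ as well. □

**Proof of Theorem 3.3.** The two integrals in the statement are continuous and strictly decreasing in $\kappa$. They decrease to zero from $\infty$ and from $1$, respectively, so $\kappa_B$ and $\kappa_\infty$ are well defined.

(i) Apply Lemma 4.4 with $S=\bar\varepsilon(x)\bar F_x$, and put $G^B=L_S$ and $F^B=F_x^{G^B}$. With $\kappa$ the odds of $\varepsilon(x)$, the identity $R\bar L=e+S\bar G$ gives

$$\bar F^B(t)=\exp\Big(-\int_{-\infty}^t\frac{\bar G\,dF_x}{\kappa+\bar F_x\bar G}\Big).\tag{14}$$

Thus $\theta(F^B)<\infty$ if and only if $\varepsilon(x)<\varepsilon_B$. For $\kappa=1$, the integral in (14) is at most $\int dF_x/(1+\bar F_x)=\log2$, so $\varepsilon_B\le1/2$.

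Under every attack, $\hat F^{B\circ}\le\hat F^B\le\hat H$, by (2). By (9), the cumulative hazard $\int d\hat H^{1\circ}(s)/(1-\hat H^\circ(s-))$ converges to the integral in (14), uniformly on each half-line $(-\infty,t]$. Product integration is continuous in the supremum norm on sets of uniformly bounded variation (Gill and Johansen [9]). Hence $\hat F^{B\circ}\to F^B$ pointwise in probability. For $\varepsilon\equiv0$, we have $F^B=F_x$, so Beran's estimator is consistent. By Lemma 4.2 and (13), it resists whenever $\varepsilon(x)<\varepsilon_B$.

For the converse, let $0<r<1$, and let $\varepsilon_r$ equal $\varepsilon$ on $B(x,r)$ and $\max(\varepsilon,1-r)$ elsewhere. Once $h<r$, a local estimator ignores the responses outside $B(x,r)$. If it is consistent, Theorem 3.1(i) therefore gives $B^+\ge\theta(F^{\varepsilon_r}_x)$ for every $r$.

As $r\downarrow0$, $G^{\varepsilon_r}$ decreases to some $L\in\mathcal L$, and $F_x^{\varepsilon_r}$ decreases to $F^L_x$. Consider the ratio in (6) for the profile $\varepsilon_r$ at its fixed point. Outside $B(x,r)$ it is at most $r$. Inside $B(x,r)$ it is at most $\bar\varepsilon(u)\bar F_u/\bar F_u^{\varepsilon_{r_0}}$ whenever $r\le r_0$, and this expression is continuous in $u$ at $x$. Letting $r\to0$ and then $r_0\to0$, we obtain from the reverse Fatou lemma

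$$\bar F^L_x\,dL\le\bar\varepsilon(x)\bar F_x\,dG.$$

By Lemma 4.4, $L\le G^B$, and so $F_x^L\le F^B$. Lemma 4.2 now yields $B^+\ge\theta(F^B)$, which is infinite when $\varepsilon(x)\ge\varepsilon_B$.

(ii) Part (i) gives $\varepsilon_B\le\varepsilon^*$. For a constant profile, $G^\varepsilon\le\bar\varepsilon G$, and hence

$$F^\varepsilon_x(\infty)\le F_x^{\bar\varepsilon G}(\infty)=\int\frac{\bar G\,dF_x}{\kappa+\bar G}.\tag{15}$$

By Theorem 3.1, $\varepsilon^*\le\varepsilon_\infty$.

The supports of $F_x$ and $G$ are unbounded to the right. The integral in (15) is therefore smaller than $1/2$ at $\kappa=1$, so $\varepsilon_\infty<1/2$. Next, for $\kappa>0$,

$$\frac{\bar F_x}{\kappa+\bar F_x\bar G}\le\frac1{\kappa+\bar G},$$

with strict inequality where $F_x>0$. Thus $G^B\le\bar\varepsilon G$, strictly for large $t$, and $F^B(\infty)$ is strictly smaller than the integral in (15). This proves $\kappa_B<\kappa_\infty$.

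At $\kappa=\kappa_B$ we have $\bar F^B\ge\max(1/2,\bar F_x)$, so (14) gives

$$\frac12=F^B(\infty)=\int\frac{\bar F^B\bar G\,dF_x}{\kappa_B+\bar F_x\bar G}\ge\int\frac{\bar G\,dF_x}{2\kappa_B+\bar G}.$$

Therefore $\kappa_\infty\le2\kappa_B$.

(iii) For any profile and any $A$ with $\mu(A)>0$, the fixed point equation gives $R_A^{G^\varepsilon}dG^\varepsilon\ge S_A\,dG$. By Lemma 4.4,

$$G^\varepsilon\ge L_{S_A}.\tag{16}$$

Now let the profile be constant, and put $S=\bar\varepsilon\bar F_*$ and $L=L_S$, so that $\bar L$ is the right side of (8). Taking $A=D_m$ in (16) and letting $m\to\infty$ gives $G^\varepsilon\ge L$.

For the reverse inequality, it suffices by Lemma 4.3 to show that $\Phi L\le L$. Since $dL/\bar L\le dG/\bar G$, the function $1-\bar\varepsilon\bar G/\bar L$ is nonnegative and nondecreasing. It is thus the distribution function of a measure $\nu$ on $[-\infty,\infty)$. By Fubini's theorem,

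$$\frac{\bar F_u^L(t)}{\bar F_u(t)}=1+\int_{[-\infty,t]}\Big(\frac{\bar F_u(s)}{\bar F_u(t)}-1\Big)\,\nu(ds).$$

The same identity holds with $(\bar F_u^L,\bar F_u)$ replaced by $(R,\bar F_*)$, where $R$ is as in Lemma 4.4. By hypothesis, $\bar F_u(s)/\bar F_u(t)\ge\bar F_*(s)/\bar F_*(t)$ for $s\le t$ and almost all $u$. Hence $w^L\le S/R$. Since $R\,dL=S\,dG$, we get $\Phi L\le L$, which proves (8).

For $F_*=F_x$, (8) says that $G^\varepsilon=G^B$. For $F_*=0$, it says that $G^\varepsilon=\bar\varepsilon G$. Theorem 3.1, with (14) and (15), gives the two values of $\varepsilon^*$.

(iv) If $\varepsilon=0$ on $A$, then $S_A(-\infty)=1$ and $L_{S_A}=G$. By (16), $G^\varepsilon=G$, and so $F_x^\varepsilon=\bar\varepsilon(x)F_x$. Condition (7) becomes $\varepsilon(x)<1/2$. □

The bound in (iv) involves the same function $\bar\varepsilon(x)F_x$ as the classical bias bound for uncensored data (Huber and Ronchetti [12], Chapter 3).
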